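\documentclass[runningheads,a4paper]{llncs}

\usepackage{amsmath,amssymb}

\def\E{{\bf E}}
\def\Ex{\E^x}
\def\F{{\cal F}}
\def\I{{\mathcal I}}
\def\II{\mbox{\bf 1}}

\begin{document}

\mainmatter

\title{Threshold Strategies in Real Options:\\ A Short Proof of the Optimality Criterion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Threshold Strategies in Real Options}
\institute{}
\maketitle

\begin{abstract}
The paper deals with the choice of an investment time when the present value of a project is a regular one-dimensional diffusion with continuous coefficients that satisfy the usual local integrability condition. For this model Arkin and Slastnikov found necessary and sufficient conditions for a threshold strategy to be optimal among all stopping times. We give a short proof of their criterion under the same assumptions, attainable boundary points included. A pathwise inequality at the first return to the threshold takes the place of the It\^o--Tanaka--Meyer formula, local time and excessive majorants.
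\end{abstract}

\section{Introduction}

A basic question of real options theory is when to pay a fixed cost $I$ for a project whose present value $X_t$ changes at random (see \cite{DP}). In the model of McDonald and Siegel \cite{MS} the value is a geometric Brownian motion, and the investor should wait until it reaches a certain level $p^*$. For which other diffusions is such a threshold strategy the best one?

Sufficient conditions were given by Alvarez \cite{Al}. Arkin and Slastnikov \cite[Theorem~2]{AS} gave a criterion in terms of the drift of $X_t$ and the increasing fundamental solution $\psi$ of the associated differential equation. Versions for other payoffs can be found in \cite{AS13}, \cite{AS15}, \cite{AS17}, \cite{CM}.

The harder half of the criterion is sufficiency. The usual way to prove it is to paste a multiple of $\psi$ to the payoff at $p^*$, and to show that the resulting function is excessive, although its second derivative jumps in general. In \cite{AS13} and \cite{AS} this is done by the It\^o--Tanaka--Meyer formula. In \cite{AS15} it is done by the description of excessive functions through differences of convex functions, due to Lamberton and Zervos \cite{LZ}. Crocce and Mordecki \cite{CM} use the Riesz representation. There are also two general methods: generalized concavity \cite{DK}, and a search, for each initial state, for a suitable combination of both fundamental solutions \cite{BL}, \cite{CI}.

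In this paper no pasted function is needed. One differentiation shows that a single multiple of $\psi$ dominates the payoff everywhere and touches it at $p^*$. This settles the initial states below $p^*$. It also shows that an investor who starts above $p^*$ gains nothing by waiting beyond the first return to $p^*$, and before that return the discounted payoff has nonpositive drift. We use only the Laplace transform of a hitting time (as \cite{AS} does), the product rule for $(X_t-I)e^{-\rho t}$, and optional sampling. The same argument serves for open and closed state intervals.

Several ingredients are borrowed. The argument for initial states below the threshold is that of Beibel and Lerche \cite{BL}; see also \cite[Lemma~3.1]{Kl}. A reduction to the process stopped at the threshold is stated in \cite[Theorem~3]{AS15}, where it is derived from \cite{LZ}. The necessity part is a condensed form of the argument in \cite{AS}. Our contribution is to obtain the reduction from the elementary inequality (\ref{key}) below, and so to remove the theory of excessive functions and the calculus for nonsmooth functions from the proof.

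Section 2.1 lists the assumptions and the textbook facts that we use. In Section 2.2 we draw two consequences of the hitting time formula. The criterion is stated and proved in Section 2.3.

\section{Investment Timing Problem}

Fix an investment cost $I$ and a discount rate $\rho>0$. Investing at time $t$ yields the net present value $Y_t=(X_t-I)e^{-\rho t}$, and never investing yields $Y_\infty=0$. The problem is
\begin{equation}\label{problem}
\Ex Y_\tau=\Ex (X_\tau-I)e^{-\rho\tau}\II_{\{\tau<\infty\}}\to\max_\tau .
\end{equation}
Here $x$ is the initial state, and $\tau$ runs over all stopping times, finite or not, of the underlying filtration $\{\F_t,\ t\ge0\}$.

\subsection{Mathematical Assumptions}

We work in the setting of \cite[Theorem~2]{AS}. The state space $D$ is an interval with interior $\I=(l,r)$, $-\infty\le l<r\le+\infty$, and each finite end point may or may not belong to it. The process $X_t$ is a diffusion on $D$ with respect to $\{\F_t\}$ and satisfies
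\begin{equation}\label{sde}
dX_t=a(X_t)\,dt+\sigma(X_t)\,dw_t,\qquad X_0=x\in\I,
\end{equation}
with a Wiener process $w_t$. It is regular: from any point of $\I$ it hits any other point of $\I$ with positive probability. The functions $a$ and $\sigma$ are continuous on $D$, and
\begin{equation}\label{locint}
(1+|a|)/\sigma^2\quad\mbox{is locally integrable on }\I .
\end{equation}
An end point that cannot be reached from $\I$ plays no part in (\ref{problem}), so we leave it out of $D$. A threshold $p\in\I$ defines the stopping time $\tau_p=\inf\{t\ge0:\ X_t\ge p\}$.

We rely on two classical facts.
\smallskip

(A) \emph{Hitting times} (see \cite[Section 4.6]{IM}, \cite[Chapter II]{BS}). There is a continuous increasing function $\psi:D\to[0,\infty)$, positive on $\I$, such that
\begin{equation}\label{hit}
\Ex e^{-\rho\tau_p}=\psi(x\wedge p)/\psi(p),\qquad x\in D,\ p\in\I .
\end{equation}
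On $\I$ it has a locally absolutely continuous derivative and satisfies
\begin{equation}\label{ode}
\tfrac12\sigma^2\psi''+a\psi'=\rho\psi\quad\mbox{almost everywhere.}
\end{equation}
This is the increasing fundamental solution used in \cite{AS}. Formula (\ref{hit}) determines it up to a positive factor.
\smallskip

(B) \emph{Optional sampling} (see \cite[Sections 1.3 and 1.5]{KS}). Let $Z_t$ be a nonnegative continuous supermartingale, and put $Z_\infty=0$. Then $\E Z_\tau\le\E Z_\eta\le\E Z_0$ for all stopping times $\eta\le\tau\le\infty$. A nonnegative continuous local martingale with a constant initial value is such a supermartingale.
\smallskip

Finally, the product rule applied to (\ref{sde}) gives, for finite $t$,
\begin{equation}\label{product}
Y_t=N_t+\int_0^t\bigl[a(X_s)-\rho(X_s-I)\bigr]e^{-\rho s}\,ds,
\end{equation}
where $N_t=x-I+\int_0^t\sigma(X_s)e^{-\rho s}\,dw_s$ is a continuous local martingale.

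\subsection{Threshold Strategies and the Fundamental Solution}

Put $h(p)=(p-I)/\psi(p)$ for $p\in\I$. If $\tau_p$ is finite, then $X_{\tau_p}=x\vee p$. Hence, by (\ref{hit}), the value of a threshold strategy is
\begin{equation}\label{value}
V(p;x):=\Ex Y_{\tau_p}=h(x\vee p)\,\psi(x),\qquad x,p\in\I .
\end{equation}

The second consequence of (\ref{hit}) is also well known. We include its proof to show that the behavior of $X_t$ at the end points does not matter.
\medskip

\noindent{\bf Statement 1.} {\it For every initial state $x\in\I$, the process $M_t=\psi(X_t)e^{-\rho t}$ is a nonnegative continuous supermartingale.}

\begin{proof}
Fix $p\in\I$ and let $\theta_t=\inf\{s\ge t:\ X_s\ge p\}$. By (\ref{hit}) and the Markov property,
$$
\psi(X_t\wedge p)e^{-\rho t}=\psi(p)\,\Ex\bigl(e^{-\rho\theta_t}\mid\F_t\bigr).
$$
This is a supermartingale, because $\theta_t$ is nondecreasing in $t$. Let $p\uparrow r$ and use monotone convergence. \qed
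\end{proof}

As in (B), we put $M_\infty=0$.

\subsection{Optimality over All Stopping Times}

\begin{theorem}[Arkin and Slastnikov \cite{AS}]
Let the assumptions of Section \emph{2.1} hold, and let $p^*\in\I$. The stopping time $\tau_{p^*}$ solves problem \emph{(\ref{problem})} for every $x\in\I$ if and only if
\begin{align}
&(p-I)\psi(p^*)\le(p^*-I)\psi(p)\quad\mbox{\rm for } l<p<p^*;\label{c1}\\
&\psi(p^*)=(p^*-I)\psi'(p^*);\label{c2}\\
&a(p)\le\rho(p-I)\quad\mbox{\rm for } p^*<p<r.\label{c3}
\end{align}
\end{theorem}

\begin{proof}
i) \emph{Sufficiency.} Assume (\ref{c1})--(\ref{c3}) and put $c=h(p^*)$. By (\ref{c2}) we have $p^*>I$, so $c>0$.

We first check that $c$ is the maximum of $h$, using the classical Wronskian identity. Let $k(p)=\exp\int_{p^*}^p 2a(y)\sigma^{-2}(y)\,dy$, which is well defined by (\ref{locint}). The function $k\psi^2h'=k\,[\psi-(p-I)\psi']$ is locally absolutely continuous, and it vanishes at $p^*$ by (\ref{c2}). By (\ref{ode}) and (\ref{c3}), for almost all $p>p^*$,
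$$
(k\psi^2h')'=\frac{2k}{\sigma^2}\Bigl[a\psi-(p-I)\bigl(\tfrac12\sigma^2\psi''+a\psi'\bigr)\Bigr]
=\frac{2k\psi}{\sigma^2}\bigl[a-\rho(p-I)\bigr]\le0 .
$$
Thus $h'\le0$ on $(p^*,r)$. Together with (\ref{c1}) this gives $p-I\le c\,\psi(p)$ on $\I$, and by continuity on $D$. Therefore
\begin{equation}\label{major}
Y_t\le cM_t\quad\mbox{for }0\le t\le\infty .
\end{equation}

Let $\tau$ be any stopping time. If $x\le p^*$, then (\ref{major}), Statement 1 and (B) give
$$
\Ex Y_\tau\le c\,\Ex M_\tau\le c\,\psi(x)=V(p^*;x).
$$

If $x>p^*$, put $T=\inf\{t\ge0:\ X_t=p^*\}$ and $\eta=\tau\wedge T$. Then
\begin{equation}\label{key}
Y_\tau\le Y_\eta+c\,(M_\tau-M_\eta).
\end{equation}
Indeed, for $\tau\le T$ this is an equality. For $T<\tau$ we have $X_\eta=p^*$, so $Y_\eta=cM_\eta$ and (\ref{key}) reduces to (\ref{major}).

Before time $T$ the process stays above $p^*>I$, and (\ref{c3}) extends by continuity to $r$ if $r\in D$. So (\ref{product}) gives $0\le Y_{t\wedge T}\le N_{t\wedge T}$. Fact (B), applied to the nonnegative local martingale $N_{t\wedge T}$, yields $\Ex Y_\eta\le x-I$. Applied to $M_t$, it yields $\Ex M_\tau\le\Ex M_\eta<\infty$. Taking expectations in (\ref{key}), we get
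$$
\Ex Y_\tau\le x-I=V(p^*;x).
$$
Hence $\tau_{p^*}$ is optimal for every $x\in\I$.
\smallskip

ii) \emph{Necessity.} Assume that $\tau_{p^*}$ is optimal for every $x\in\I$. Given $p\in\I$, take $x=p\wedge p^*$. By (\ref{value}), the inequality $V(p;x)\le V(p^*;x)$ means that $h(p)\le h(p^*)$. This gives (\ref{c1}), and it gives $h'(p^*)=0$, which is (\ref{c2}).

Suppose that $a(x)>\rho(x-I)$ at some $x\in(p^*,r)$. By continuity the same inequality holds on a segment $[x-\varepsilon,x+\varepsilon]\subset\I$. Start the process at $x$, and take $\tau=1\wedge\inf\{t\ge0:\ |X_t-x|\ge\varepsilon\}$. Then $\tau>0$, and $\Ex N_\tau=x-I$ because $\sigma$ is bounded on the segment. Now (\ref{product}) gives $\Ex Y_\tau>x-I=V(p^*;x)$, contrary to the optimality of $\tau_{p^*}$. This proves (\ref{c3}). \qed
\end{proof}

\begin{remark}
The proof shows that, given (\ref{c3}), conditions (\ref{c1}) and (\ref{c2}) say exactly that $p^*$ maximizes $h$ on $\I$. The smooth-pasting equality (\ref{c2}) is used only to get $p^*>I$ and (\ref{major}). No derivative of $\psi$ appears in the probabilistic part of the argument.
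\end{remark}

We end with a model in which an end point may be attainable.

\begin{example}
Let $I>0$, and let $X_t$ be the Cox--Ingersoll--Ross process
$$
dX_t=\alpha(\bar x-X_t)\,dt+\sigma_0\sqrt{X_t}\,dw_t,\qquad \alpha,\bar x,\sigma_0>0,
$$
which reaches zero when $2\alpha\bar x<\sigma_0^2$. Here $\psi(p)={}_1F_1(\rho/\alpha,\,2\alpha\bar x/\sigma_0^2;\,2\alpha p/\sigma_0^2)$ (see, e.g., \cite{AS}), a power series with positive coefficients. The function $(p-I)\psi'-\psi=-\psi^2h'$ is negative on $(0,I]$. On $(I,\infty)$ it increases strictly to $+\infty$, since its derivative is $(p-I)\psi''$. So it has a unique zero $p^*$, this point maximizes $h$, and (\ref{c1}), (\ref{c2}) hold. By (\ref{ode}) and (\ref{c2}),
$$
\bigl[\rho(p^*-I)-a(p^*)\bigr]\psi'(p^*)=\tfrac12\sigma_0^2\,p^*\psi''(p^*)>0 .
$$
Since $\rho(p-I)-a(p)$ increases in $p$, condition (\ref{c3}) holds as well. Thus $\tau_{p^*}$ is optimal for every $x>0$, whether or not zero is attainable.
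\end{example}

\end{document}
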